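# The trade-off between stability and breakdown point for location estimates of fuzzy data

Claude

*Autonomous unpublished manuscript*

**Abstract**—A location estimate for fuzzy data should withstand both outliers and slight changes in all the observations. This paper determines how far the two demands are compatible, for translation equivariant estimators and the mid/spr $L^2$ distance. Among the estimators that resist $m\ge1$ outliers in samples of size $n$, with $\varepsilon=m/n<1/2$, let $\Lambda_p$ be the least Lipschitz constant with respect to the $p$-mean displacement of the data. We prove that $\Lambda_p=(1-2\varepsilon)^{-1/p}$ for $1\le p\le3$, and that $\Lambda_p=(1-2\varepsilon)^{-1/p}+O(\varepsilon)$ uniformly for $1\le p\le\infty$. The correction cannot be dropped: $\Lambda_\infty-1$ has exact order $\varepsilon$, whereas it vanishes for real data. Nevertheless, $\Lambda_\infty\le7$ even at the highest breakdown point. The upper bounds are achieved by explicit scale equivariant weighted means. In contrast, Huber and Hampel M-estimates with fixed tuning constants are not Lipschitz when $n\ge4$ is even.

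**Index Terms**—breakdown point, fuzzy number-valued data, local-shift sensitivity, projection median, robust location.

## I. INTRODUCTION

Fuzzy ratings are drawn by hand, rounded, and often replaced by trapezoidal approximations. Every observation in a sample may thus be slightly wrong, while a few may be completely wrong.

Sinova, Gil and Van Aelst [1] name both concerns when they introduce M-estimates for fuzzy data. Their representer theorem writes these estimates as weighted means of the observations, so that they are fuzzy numbers of the same shape as the data. Their results suggest that a location estimate should

- be a weighted mean of the sample,
- be translation and scale equivariant,
- have a high breakdown point,
- react little to slight changes in the data.

The first three requirements are studied in [1] and, in more general spaces, in [2], [3]. The fourth is the subject of this paper.

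For real data there is no conflict between the last two requirements when all observations move by at most a given amount: the median then moves by at most that amount. We show that this fails as soon as the data have a spread as well as a center. The sample Aumann-type mean is essentially the only estimator that never amplifies such changes. The question is then how much amplification a given breakdown point forces. Theorem III.1 answers it exactly for $1\le p\le3$, and up to an additive term $O(\varepsilon)$ for every $p$.

The closest earlier work comes from computational geometry. Durocher and Kirkpatrick [4] pointed out the discontinuity of the spatial median and proposed the projection median, whose Lipschitz constant for $p=\infty$ is at most $4/\pi$ in the plane. The bound for its extension to $\mathbb R^d$ has order $\sqrt d$ [5], which gives no information for general fuzzy data. The projection median is known to be a weighted mean [6], and our first estimator is its trimmed version. For three observations, Lipschitz maps that return the majority value have been studied under the name of mixers [7]. Recent statistical work bounds the estimation error under Wasserstein perturbations, alone [8] or combined with a small fraction of outliers [9]. Those are error bounds at a model, whereas the constants studied here compare arbitrary pairs of samples. We know of no earlier determination of these constants.

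Section II fixes the framework. Section III states the trade-off and constructs the estimators. Section IV compares them with those in [1], and Section V lists what remains open. Proofs are collected in the Appendix.

## II. FUZZY DATA, BREAKDOWN POINT AND STABILITY

### A. Distances between fuzzy data

Let $\mathcal F_c^*(\mathbb R)$ be the space of bounded fuzzy numbers, with the usual level-wise arithmetic. Fix $\theta>0$ and a probability measure $\varphi$ on $[0,1]$ with positive density. As in [1], we use the distance $D=D_\theta^\varphi$ given by

$$D(U,V)^2=\int_0^1\Big[(\operatorname{mid}U_\alpha-\operatorname{mid}V_\alpha)^2+\theta(\operatorname{spr}U_\alpha-\operatorname{spr}V_\alpha)^2\Big]d\varphi(\alpha).$$

The map $U\mapsto(\operatorname{mid}U,\sqrt\theta\operatorname{spr}U)$ is an isometry into the Hilbert space $L^2(\varphi)^2$. It preserves sums and products by nonnegative scalars. We identify $U$ with its image and write $|\cdot|$ for the norm.

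**Definition II.1.** A *shape class* is a set $\mathcal K\subset\mathcal F_c^*(\mathbb R)$ that is closed under sums and products by nonnegative scalars, and contains all real numbers and at least one non-real fuzzy number.

Intervals, triangular numbers, trapezoidal numbers and the whole of $\mathcal F_c^*(\mathbb R)$ are examples. A shape class is fixed from now on.

### B. Two measures of robustness

An estimator is a map $T:\mathcal K^n\to\mathcal K$. It is *translation equivariant* if $T(x_1+U,\dots,x_n+U)=T(x)+U$ for all $U\in\mathcal K$. Throughout,

$$1\le m<n/2,\qquad \varepsilon=m/n,\qquad\gamma=1-2\varepsilon .$$

**Definition II.2.** $T$ *resists $m$ outliers* if, for every sample, it remains bounded when at most $m$ observations are replaced arbitrarily.

In other words, its finite sample breakdown point exceeds $m/n$. The choice $m=\lfloor(n-1)/2\rfloor$ corresponds to the highest breakdown point $\frac1n\lfloor\frac{n+1}2\rfloor$ considered in [1].

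**Definition II.3.** For $1\le p\le\infty$ let $\|h\|_p=(\frac1n\sum_i|h_i|^p)^{1/p}$, with the maximum for $p=\infty$. The *stability constant* of $T$ is

$$L_p(T)=\sup_{x\ne y}\frac{D(T(x),T(y))}{\|x-y\|_p}.$$

We denote by $\Lambda_p$ the infimum of $L_p(T)$ over all translation equivariant estimators that resist $m$ outliers.

The constant $L_1$ is a finite sample version of Hampel's local-shift sensitivity [10], and $L_\infty$ measures the effect of rounding all the data. For permutation invariant estimators, $L_p$ is the Lipschitz constant for the $p$-Wasserstein distance between empirical distributions. Translation equivariance gives $L_p\ge L_\infty\ge1$, with equality for the sample Aumann-type mean.

We say that $T$ has the *exact fit property* if $T(x)=U$ whenever at least $n-m$ observations equal $U$. If moreover $L_\infty(T)<\infty$, then $T$ resists $m$ outliers. Indeed, moving the uncontaminated observations to a fixed $U$ changes the estimate by a bounded amount and makes it equal to $U$.

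### C. Averages of real order statistics

For $v\in\mathbb R^n$ with empirical quantile function $Q_v$, let

$$A_{a,b}(v)=\frac1{b-a}\int_a^bQ_v,\qquad 0\le a<b\le1.$$

Then $t=A_{\varepsilon,1-\varepsilon}$ is the mean that trims $m$ values at each end. We can write $A_{a,b}(v)=\sum_ic_i(v)v_i$, where tied values share their weight equally. The map $A_{a,b}$ is continuous and piecewise linear. Integration along a segment gives

$$A_{a,b}(v+w)-A_{a,b}(v)=\sum_i\bar c_iw_i,\qquad 0\le\bar c_i\le\frac1{n(b-a)},\quad\sum_i\bar c_i=1,\tag{1}$$

where $\bar c_i=\int_0^1c_i(v+\sigma w)\,d\sigma$. By Jensen's inequality, if $|w_i|\le\kappa+|h_i|$ for all $i$, then

$$|A_{a,b}(v+w)-A_{a,b}(v)|\le\kappa+(b-a)^{-1/p}\|h\|_p.\tag{2}$$

In particular, for real data $L_p(t)\le\gamma^{-1/p}$ for every $p$.

## III. OPTIMALLY STABLE LOCATION ESTIMATES FROM FUZZY DATA

The main result is the following.

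**Theorem III.1.** *There is an absolute constant $C$ such that, for every shape class, every $\theta$ and $\varphi$, and all $1\le m<n/2$:*

*i) $\Lambda_p=(1-2\varepsilon)^{-1/p}$ for $1\le p\le3$;*

*ii) $0\le\Lambda_p-(1-2\varepsilon)^{-1/p}\le C\varepsilon$ for $1\le p\le\infty$;*

*iii) $1+\varepsilon/300\le\Lambda_\infty\le\min\{(1-2\varepsilon)^{-1/3},\,7\}$.*

*Each upper bound is achieved by a permutation invariant, translation and scale equivariant weighted mean of the observations.*

Since $\Lambda_p\ge\Lambda_\infty$, the identity in i) fails for all sufficiently large $p$. At the highest breakdown point and for odd $n$, ii) reads $\Lambda_p=n^{1/p}+O(1)$.

The three estimators constructed below are weighted means whose weights are unchanged by permuting (with the labels), translating, rescaling or reflecting the sample. They therefore take values in $\mathcal K$ and have the stated equivariance properties.

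### A. The Gaussian trimmed mean

**Definition III.1.** Let $Z=(Z_1,\dots,Z_n)$ be a centered Gaussian vector with $E(Z_i-Z_j)^2=D(x_i,x_j)^2$. Let $c_i(Z)$ be the weight of $Z_i$ in the trimmed mean $t(Z)$. The *Gaussian trimmed mean* is

$$G(x)=\sum_{i=1}^nE[c_i(Z)]\cdot x_i .$$

The weights depend only on the distances between the observations. For the largest $m$, $G$ is the projection median in the form given in [6].

**Theorem III-A.1.** *$G$ has the exact fit property, and $L_p(G)\le\gamma^{-1/p}$ for $1\le p\le3$. For $3<p<\infty$ one has $L_p(G)>\gamma^{-1/p}$.*

Thus, for odd $n$ and the largest $m$, moving one observation never moves $G$ farther than that observation has moved.

For $p\le2$ the bound also follows by averaging coordinate-wise trimmed means over rotations. For $p=2$, the existence of some Hilbert space-valued map with this constant follows from Kirszbraun's extension theorem. The range $2<p\le3$ rests on the next inequality.

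**Lemma III-A.1.** *Let $g$ be standard Gaussian in $\mathbb R^d$, let $u$ be a unit vector, and let $f:\mathbb R^d\to[0,1]$ be measurable. Then*

$$\big|E[\,g\,\langle g,u\rangle f(g)]\big|^{3/2}\le E[\langle g,u\rangle^2f(g)].$$

### B. Robustness forces amplification

We first describe the estimators that never amplify a change in the data.

**Theorem III-B.1.** *A translation equivariant estimator has $L_\infty(T)=1$ if and only if $T(x)=\sum_i\lambda_ix_i+U_0$, with fixed $U_0\in\mathcal K$ and fixed weights $\lambda_i\ge0$ adding up to one.*

None of these estimators resists a single outlier. The next theorem is the quantitative version. It only needs resistance to real-valued outliers at one sample.

**Theorem III-B.2.** *Let $T$ be translation equivariant. Suppose that it is bounded on the samples that consist of at most $m$ arbitrary real numbers and otherwise of zeros. Then, for $1\le p\le\infty$,*

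$$L_p(T)\ge\max\{\gamma^{-1/p},\ 1+\varepsilon/300\}.$$

The first bound comes from the usual two-cluster argument for breakdown points, and it also holds for real data. For the second, we show that the influence of a group of observations is almost subadditive when $L_\infty$ is close to one. Groups of size $m$ have almost no influence, whereas the whole sample has influence one.

### C. Estimates near the highest breakdown point

The bound $L_\infty(G)\le\gamma^{-1/3}$ deteriorates as $\varepsilon\to1/2$. Two further estimators cover this range. The first scores each observation by its distances to the others, in the spirit of Rousseeuw and Croux [11].

**Definition III.2.** If at least $n-m$ observations coincide, let $W(x)$ be their common value. Otherwise the scores $r_i=t\big(D(x_i,x_1),\dots,D(x_i,x_n)\big)$ are all positive, and we set

$$W(x)=\frac1{n-m}\sum_iw_i\cdot x_i,\qquad w_i=(1-r_i/s)_+ ,$$

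where $s>0$ is the unique solution of $\sum_iw_i=n-m$.

**Theorem III-C.1.** *For $1\le p\le\infty$,*

$$L_p(W)\le\frac{2+(1+\varepsilon)\gamma^{-1/p}}{1-\varepsilon}.$$

*In particular, $L_\infty(W)\le7$.*

To obtain ii), the factor in front of $\gamma^{-1/p}$ must be reduced to one. The idea is that a narrow trimming window is needed only when the sample consists of two clusters of almost equal size. In that case it suffices to trim along the segment joining them.

**Definition III.3.** For a point $y$, let $d_l=|x_l-y|$, $r(y)=A_{0,1/2}(d)$ and $R(y)=A_{1/2,3/4}(d)$. Its *partner* is

$$b(y)=y+\frac2n\sum_l\omega_l\,(x_l-y),\qquad\omega_l=\frac{(R(y)-|d_l-R(y)|)_+}{R(y)+r(y)},$$

with $b(y)=y$ if $R(y)=0$. For $y\ne z$ let

$$\Phi(y,z)=\frac{y+z}2+\frac{t(v)}2\,\frac{z-y}{|z-y|},\qquad v_l=|x_l-y|-|x_l-z|,$$

and let $\Phi(y,y)=y$. With $s=A_{0,1/2}(r(x_1),\dots,r(x_n))$, set

$$B(x)=\sum_i\pi_i\,\Phi(x_i,b(x_i)),\qquad\pi_i\propto(2s-r(x_i))_+ .$$

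If $s=0$, the weights $\pi_i$ are uniform on $\{i:r(x_i)=0\}$.

The numerator of $\omega_l$ is at most $\min\{d_l,R(y)\}$, so $\frac2n\sum_l\omega_l\le1$. Also, $\Phi(y,z)$ lies between $y$ and $z$. Hence $B$ is a weighted mean of the observations.

**Theorem III-C.2.** *$B$ has the exact fit property, and for $1\le p\le\infty$*

$$D(B(x),B(y))\le\gamma^{-1/p}\|x-y\|_p+10^5\|x-y\|_1 .$$

No attempt has been made to optimize this constant, and $B$ is mainly of theoretical interest.

**Remark III.1.** The proofs of Theorems III-C.1 and III-C.2 use no inner product. They hold for any distance induced by a norm on the span of the data, such as the $L^1$ distances in [1] or the supremum Hausdorff distance between fuzzy sets of $\mathbb R^d$.

### D. An illustrative example

**Example III.1.** For $n=3$ and $m=1$, the weight of an observation in $G$ is the angle of the triangle $x_1x_2x_3$ at that observation, divided by $\pi$. Consider the sample of [1, Example III.1],

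$$x_1=\mathrm{Tra}(0,2,3,4),\quad x_2=\mathrm{Tri}(1,1.5,2),\quad x_3=\mathrm{Tri}(3,4,5),$$

with $\theta=1/3$ and $\varphi$ the Lebesgue measure. The squared distances for the pairs $12$, $13$, $23$ are $17/18$, $59/18$, $113/18$. The weights are approximately $0.699$, $0.199$, $0.102$, so $G\approx\mathrm{Tra}(0.51,2.10,2.80,3.70)$.

## IV. COMPARISON WITH M-ESTIMATES AND THE 1-NORM MEDIAN

The M-estimates in [1] minimize $\sum_i\rho(D(x_i,U))$ over $U$. For the Huber loss, $at-a^2/2\le\rho(t)\le at$ for $t\ge0$. The Hampel loss is nondecreasing, vanishes only at zero, and is constant from a threshold $c$ onwards. The 1-norm median [12] takes level-wise medians of the endpoints.

**Proposition IV.1.**

*i) Let $n\ge4$ be even. For the Huber or Hampel loss with fixed tuning constants, every selection of minimizers has $L_p=\infty$ for all $p$.*

*ii) For odd $n$ and $\mathcal K=\mathcal F_c^*(\mathbb R)$, the 1-norm median has $L_\infty\ge\sqrt n$.*

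Part i) adapts the known instability of the spatial median at nearly collinear data [4]. It does not cover the data-driven tuning rule that is also used in [1].

**Remark IV.1.** Under the supremum Hausdorff distance, the 1-norm median has $L_\infty=1$ by (2). The lower bound in Theorem III.1 iii) therefore depends on the choice of distance.

## V. CONCLUDING REMARKS

Under the mid/spr distance, the four requirements in Section I can be met together, with an unavoidable loss in stability. For $p\le3$ this loss is exactly the one incurred with real data, and a single weighted mean attains it. For uniform perturbations the loss is of order $\varepsilon$ and has no counterpart for real data.

The exact value of $\Lambda_p$ for $p>3$ is not determined here, and the constants in Theorem III.1 iii) are far apart. The exponent $3$ is the exact threshold for $G$, but another estimator might attain $(1-2\varepsilon)^{-1/p}$ somewhat beyond it.

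## APPENDIX: PROOFS

Let $\mathcal E=\mathcal K-\mathcal K$, an inner product space of dimension at least two. Any finite subset of $\mathcal E$ can be moved into $\mathcal K$ by adding one $U\in\mathcal K$. Hence a translation equivariant $T$ extends to $\mathcal E^n$ by $T(x)=T(x+U)-U$. The extension is well defined, is equivariant under translations in $\mathcal E$, and has the same constants $L_p$.

We fix a plane $\mathcal V\subset\mathcal E$ with orthonormal basis $e_1,e_2$, where $e_1$ is the real number $1$.

### Proof of Lemma III-A.1

Put $X=\langle g,u\rangle$ and $a=E[X^2f]$. The vector on the left equals $au+\beta v$, where $v\perp u$ is a unit vector, $Y=\langle g,v\rangle$ and $\beta=E[XYf]\ge0$. The cases $d=1$ and $a\in\{0,1\}$ give $\beta=0$ and are immediate.

Otherwise choose $\omega\in(0,\pi)$ such that $\pi a=F(\omega):=\omega-\sin\omega\cos\omega$. Let $f_\omega$ be the indicator of $\{XY>X^2\cot\omega\}$. In polar coordinates,

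$$E[X^2f_\omega]=F(\omega)/\pi=a,\qquad E[XYf_\omega]=\sin^2\omega/\pi.\tag{3}$$

Since $(XY-X^2\cot\omega)(f_\omega-f)\ge0$, we get $\beta\le\sin^2\omega/\pi$. It therefore suffices to prove $N^3\le\pi^2F^4$, where $N=F^2+\sin^4\omega$.

We have $F'=2\sin^2\omega$ and $N'=4\omega\sin^2\omega$. So the derivative of $N^3/F^4$ has the sign of

$$3\omega F-2N=\omega^2+\omega\sin\omega\cos\omega-2\sin^2\omega .$$

This expression vanishes at $0$. With $z=2\omega$, its derivative in $z$ is $\frac14[z(2+\cos z)-3\sin z]$, which is nonnegative by the classical Cusa–Huygens inequality. That inequality holds for all $z\ge0$, because $z-3\sin z/(2+\cos z)$ has derivative $(1-\cos z)^2/(2+\cos z)^2$.

Thus $N^3/F^4$ is nondecreasing on $(0,\pi]$, and it equals $\pi^2$ at $\omega=\pi$. ∎

### Proof of Theorem III-A.1

Work in a finite-dimensional subspace containing the samples $x$ and $x+h$, with a standard Gaussian vector $g$. We may take $Z_i=\langle g,x_i\rangle$. Almost surely, ties occur only between equal observations. Gaussian integration by parts gives

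$$G(x)=E\big[g\;t(\langle g,x_1\rangle,\dots,\langle g,x_n\rangle)\big].\tag{4}$$

The exact fit property follows from that of $t$.

Let $k=n-2m$. By (1) and (4), for each unit vector $u$,

$$\langle G(x+h)-G(x),u\rangle=\frac1k\sum_i\langle h_i,b_i\rangle,\qquad b_i=E[g\langle g,u\rangle f_i(g)],$$

where $0\le f_i\le1$ and $\sum_if_i=k$. If $p\le3$, the conjugate exponent $q$ is at least $3/2$. The lemma gives $|b_i|\le1$ and

$$\sum_i|b_i|^{3/2}\le\sum_iE[\langle g,u\rangle^2f_i]=k.$$

So the $\ell^q$ norm of $(|b_i|)$ is at most $k^{1/q}$. Hölder's inequality bounds the increment by $k^{-1/p}(\sum_i|h_i|^p)^{1/p}=\gamma^{-1/p}\|h\|_p$.

Now let $3<p<\infty$. Place $m$ observations at each of $\pm e_1$, and $k$ at $(\tan\omega)e_2$, for small $\omega>0$. Move the first two groups with velocities $\pm\eta e_2$ and the third with velocity $e_1$.

Write $g=(X,Y)$. The group at $\pm e_1$ receives total weight $\kappa=\min\{m,k\}/k$ when $0<\pm X/Y<\tan\omega$, and no weight otherwise. By (3) and (4), the derivative of $\langle G,e_1\rangle$ is

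$$1-\frac{2\kappa}\pi F(\omega)+\frac{2\kappa}\pi\eta\sin^2\omega,$$

where $F(\omega)=O(\omega^3)$. The velocity has norm $\|h\|_p=\gamma^{1/p}(1+O(\eta^p))$. Take $\eta=\omega^\beta$ with $2/(p-1)<\beta<1$. Then $\eta\omega^2$ dominates both $\omega^3$ and $\eta^p$, so the ratio exceeds $\gamma^{-1/p}$ for small $\omega$. ∎

### Proof of Theorem III-B.1

Write $L_\infty(T)=1+\delta$, with $\delta<\infty$. For a unit vector $u\in\mathcal E$ and $\sigma>0$, we claim that

$$|h_i|^2\le2\sigma\langle h_i,u\rangle\ \text{ for all }i\quad\Longrightarrow\quad\langle T(x+h)-T(x),u\rangle\ge-\delta\sigma.\tag{5}$$

Indeed, the hypothesis says that $|h_i-\sigma u|\le\sigma$. Equivariance then gives $|T(x+h)-\sigma u-T(x)|\le(1+\delta)\sigma$, and (5) follows.

Let $\delta=0$, and move only the $i$th observation, by $h\ne0$. By (5), the change in $T$ has nonnegative inner product with every $u$ such that $\langle h,u\rangle>0$. Hence this change is $\lambda h$ for some $\lambda\ge0$.

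Moving $x_i$ around a nondegenerate triangle shows that $\lambda$ is the same on its three sides. Since $\dim\mathcal E\ge2$, it follows that $\lambda=\lambda_i$ depends neither on $x_i$ nor on $h$.

Next move $x_j$, $j\ne i$, by $h'\neq0$, and choose $h$ linearly independent of $h'$. The mixed second difference of $T$ equals both the change in $\lambda_i$ times $h$ and the change in $\lambda_j$ times $h'$. Both changes must vanish. So the $\lambda_i$ are constant and $T(x)=T(0)+\sum_i\lambda_ix_i$. Equivariance gives $\sum_i\lambda_i=1$.

The converse is the triangle inequality. ∎

### Proof of Theorem III-B.2

Let $x$ consist of $n-m$ zeros followed by $m$ copies of the real number $R$. Let $y$ consist of $m$ zeros followed by $n-m$ copies of $R$. By the hypothesis and equivariance, $T(x)=O(1)$ and $T(y)=R+O(1)$. Since $\|x-y\|_p=\gamma^{1/p}R$, letting $R\to\infty$ proves the first bound.

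For the second bound, let $L_\infty(T)=1+\delta<\infty$. For $S\subset\{1,\dots,n\}$ and $z\in\mathcal V$, let $T_S(z)$ be the estimate when the observations in $S$ equal $z$ and the others equal $0$. Define the influence of $S$ as

$$a(S)=\sup_{e\in\mathcal V,\ |e|=1}\ \limsup_{R\to\infty}\frac{\langle T_S(Re),e\rangle}R .$$

It is finite, equals $0$ for the empty set, and equals $1$ for the whole sample.

*Step 1: if $|S|\le m$, then $a(S)\le5\delta$.* Let $|z|=R$, let $u$ be one of $(\pm e_1\pm e_2)/\sqrt2$, and put $\sigma=(2+\sqrt2)R$. The distance from $z+\sigma u$ to the real axis is at most $R+\sigma/\sqrt2=\sigma$. So there is a real $y$ with $|y-z-\sigma u|\le\sigma$. As $T_S$ is bounded on the real axis, (5) gives

$$\langle T_S(z),u\rangle\le\delta\sigma+O(1).$$

Every unit vector of $\mathcal V$ is a nonnegative combination of two such $u$, with coefficients adding up to at most $\sqrt2$. Thus $a(S)\le(2+2\sqrt2)\delta\le5\delta$.

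*Step 2: for disjoint $S,S'$ and $0<\eta\le1/4$,*

$$(1-2\eta)\,a(S\cup S')\le(1+\eta)\big(a(S)+a(S')\big)+2\delta/\eta.\tag{6}$$

Given a unit vector $e\in\mathcal V$, use coordinates in an orthonormal basis $u,u'$ of $\mathcal V$ with $e=(u+u')/\sqrt2$. Let $x$ have the observations in $S$ at $R(1,-\eta)$, those in $S'$ at $R(-\eta,1)$, and the rest at $0$.

Move $S$ to $R(1+\eta,0)$ and $S'$ to $0$. The displacements are $R(\eta,\eta)$ and $R(\eta,-1)$, so (5) gives

$$\langle T(x),u\rangle\le\langle T_S(R(1+\eta)u),u\rangle+\delta R\,\frac{1+\eta^2}{2\eta}.$$

The same inequality holds with $S'$ and $u'$.

Next start with $S\cup S'$ at $R(\frac12-\eta,\frac12-\eta)=R'e$, where $R'=R(1-2\eta)/\sqrt2$, and move to $x$. The displacements are $R(\frac12+\eta,-\frac12)$ and $R(-\frac12,\frac12+\eta)$. Hence (5) gives

$$\sqrt2\,\langle T_{S\cup S'}(R'e),e\rangle\le\langle T(x),u+u'\rangle+\delta R\,\frac{1/2+\eta+\eta^2}{\eta}.$$

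Combine the three inequalities, divide by $R$ and let $R\to\infty$. Since $3/2+\eta+2\eta^2\le2$, this proves (6).

*Step 3: iteration.* Let $b_j=2^{-j}\max\{a(S):|S|\le2^jm\}\ge0$. Apply (6) with $\eta_j=2^{-j/2}/10$. As $(1+\eta_j)/(1-2\eta_j)\le e^{3.75\eta_j}$,

$$b_{j+1}\le e^{3.75\eta_j}\big(b_j+10\cdot2^{-j/2}\delta\big),\qquad b_0\le5\delta.$$

Since $\sum_j2^{-j/2}<3.42$, every $b_j$ is at most $e^{1.2825}(5+34.2)\delta\le150\delta$.

Let $J$ be the least integer with $2^Jm\ge n$, so that $2^J<2/\varepsilon$. Then $1\le2^Jb_J\le300\delta/\varepsilon$. Finally, $L_p\ge L_\infty$. ∎

### Conventions for the next two proofs

We move the sample along a segment with velocity $h$, and bound derivatives almost everywhere. These are denoted by primes. Put $\tau=\gamma^{-1/p}\|h\|_p$.

Quantities that may vanish in a denominator are first increased by $\eta>0$, which makes all functions Lipschitz along the segment. The bounds do not depend on $\eta$ and pass to the limit $\eta\to0$. A nonnegative function has derivative zero wherever it vanishes and is differentiable, so only positive weights contribute.

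### Proof of Theorem III-C.1

The trimmed mean is monotone and satisfies $t(c-v)=c-t(v)$. Applying it to $D(x_i,x_l)\ge D(x_i,x_j)-D(x_j,x_l)$, indexed by $l$, yields

$$|x_i-x_j|\le r_i+r_j.\tag{7}$$

Also, $|r_j'|\le|h_j|+\tau$ by (2).

Replace every $r_j$ by $r_j+\eta$. Both inequalities remain valid. The solution $s$ is increasing and positively homogeneous in the scores, hence locally Lipschitz.

Let $I=\{j:w_j>0\}$. Differentiating $\sum_jw_j=n-m$ gives $s'/s=\sum_Ir_j'/\sum_Ir_j$. Therefore

$$\sum_jw_j'x_j=\frac1s\sum_{j\in I}r_j'\,(\bar x-x_j),\qquad\bar x=\frac{\sum_Ir_ix_i}{\sum_Ir_i}.$$

By (7), $|\bar x-x_j|\le s+r_j=s(2-w_j)$ for $j\in I$. It follows that

$$(n-m)|W'|\le\sum_{j\in I}\big[w_j|h_j|+(2-w_j)(|h_j|+\tau)\big]\le2n\|h\|_1+(n+m)\tau .$$

This is the required bound.

It remains to check that the regularized estimate tends to $W$. If all the original scores are positive, this follows from continuity. Otherwise some set $S$ of $n-m$ observations has a common value $U$, and their original scores are zero. By (7),

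$$\sum_{j\notin S}w_j|x_j-U|\le s\sum_{j\notin S}w_j=s\sum_{j\in S}(1-w_j)\le(n-m)\eta .$$

So the regularized estimate is within $\eta$ of $U$. ∎

### Proof of Theorem III-C.2

Write $\Psi(y)=\Phi(y,b(y))$. If at least $n-m$ observations equal $U$, then $s=0$, and $r(x_i)=0$ exactly when $x_i=U$. Moreover $\Phi(U,z)=U$ for every $z$. This proves the exact fit property.

*Step 1: $b$, $\Phi$ and $\Psi$ are Lipschitz.* Let $y$ move as well, and put $\kappa=|y'|+\|h\|_1$. By (2), $|r'|\le2\kappa$ and $|R'|\le4\kappa$. When $\omega_l>0$ we have $d_l<2R$, $\omega_l\le1$, and

$$|\omega_l'|\le\frac{3|R'|+|r'|+|d_l'|}R\le\frac{14\kappa+|y'|+|h_l|}R .$$

Consequently,

$$|b'|\le|y'|+2\|h\|_1+\frac2n\sum_l|\omega_l'|\,d_l\le62\kappa.\tag{8}$$

In the definition of $\Phi$, we have $|t(v)|\le|z-y|$ and, by (2), $|t(v)'|\le|y'|+|z'|+2\tau$. The vector $(z-y)/|z-y|$ has derivative of norm at most $2|z'-y'|/|z-y|$. Hence

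$$|\Phi'|\le2(|y'|+|z'|)+\tau,\qquad|\Psi'|\le126\kappa+\tau.\tag{9}$$

*Step 2: for a fixed sample and all $y,z$,*

$$|\Psi(y)-\Psi(z)|\le1000\,(r(y)+r(z)).\tag{10}$$

Put $\varrho=r(y)+r(z)$ and $\Delta=|y-z|$. If $\Delta\le4\varrho$, then (9) proves (10). Suppose that $\Delta>4\varrho$. We show that $|b(y)-z|\le248\varrho$.

Duplicating every observation changes neither $r$, $R$ nor $b$, so for this purpose we may assume that $n$ is even. Let $I$ and $J$ index the $n/2$ observations nearest to $y$ and to $z$, respectively. Then

$$\sum_I|x_l-y|+\sum_J|x_l-z|=n\varrho/2 .$$

Each index in $I\cap J$ contributes at least $\Delta$ to this sum. The complement $O$ of $I\cup J$ thus has size $|O|=|I\cap J|\le n\varrho/(2\Delta)$.

Each index in $I\cup J$ with $d_l>2\Delta$ also contributes at least $\Delta$. So at most $n\varrho/\Delta<n/4$ of all the indices have $d_l>2\Delta$, and $R(y)\le2\Delta$.

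Move every observation with $d_l>4\Delta$ towards $y$, until it is at distance $4\Delta$. The resulting sample $\tilde x$ has the same $r(y)$, $R(y)$ and $b(y)$. Let $x^*$ equal $y$ on $I$ and $z$ elsewhere. Then $|\tilde x_l-x_l^*|$ is at most

- $|x_l-y|$ on $I$,
- $\frac53|x_l-z|$ on $J\setminus I$,
- $5\Delta$ on $O$.

Hence $\|\tilde x-x^*\|_1\le4\varrho$. For the sample $x^*$, the partner of $y$ is exactly $z$. Now (8) gives $|b(y)-z|\le248\varrho$.

By symmetry, $|b(z)-y|\le248\varrho$. Since $\Phi(y,z)=\Phi(z,y)$, the first inequality in (9) yields $|\Psi(y)-\Psi(z)|\le992\varrho$.

*Step 3: averaging.* Let $r_i=r(x_i)$, $\bar s=s+\eta$ and $\nu_i=(2\bar s-r_i)_+$. Averaging over the lower half of the $r_i$ shows that $\sum_i\nu_i\ge n\bar s/2$. So $\pi_i=\nu_i/\sum_j\nu_j\le4/n$.

By (2), $|r_i'|\le|h_i|+2\|h\|_1$ and $|s'|\le4\|h\|_1$. Thus $\sum_i|\nu_i'|\le11n\|h\|_1$. By (10), $|\Psi(x_i)-B|\le4000\bar s$ whenever $\nu_i>0$. Since

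$$B'=\sum_i\pi_i\Psi(x_i)'+\frac{\sum_i\nu_i'\,(\Psi(x_i)-B)}{\sum_i\nu_i},$$

(9) gives $|B'|\le\tau+630\|h\|_1+88000\|h\|_1$. As $\eta\to0$, the weights converge to those in Definition III.3. ∎

### Proof of Theorem III.1

The lower bounds are Theorem III-B.2. The estimators $G$, $W$ and $B$ have the exact fit property and finite stability constants, so they resist $m$ outliers.

Theorem III-A.1 gives i). It also gives $\Lambda_p\le L_3(G)\le\gamma^{-1/3}$ for $p\ge3$. Together with Theorem III-C.1, this proves iii).

For ii), let $p>3$. If $\varepsilon\le1/4$, then $\gamma^{-1/3}\le1+2\varepsilon\le\gamma^{-1/p}+2\varepsilon$. If $\varepsilon>1/4$, Theorem III-C.2 gives $\Lambda_p\le\gamma^{-1/p}+4\cdot10^5\varepsilon$. ∎

### Proof of Proposition IV.1

i) Write $n=2k$. Take a non-real $V\in\mathcal K$ and $\eta>0$ with $\eta|V|<1/2$. Start with $k$ zeros and $k$ copies of the real number $R$. Form $x$ by adding $\eta RV$ to one copy of $R$, and form $y$ by adding $\eta RV$ to one zero. Then $\|x-y\|_p\le\eta R|V|$.

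In $x$, the $k$ unit vectors pointing from $0$ to the nonzero observations are not all equal. Their sum has norm $k-\kappa$, where $\kappa>0$ does not depend on $R$. By convexity of the norm,

$$\sum_i|x_i-U|\ge\sum_i|x_i|+\kappa|U|.$$

So every Huber minimizer for $x$ has $|U|\le na/(2\kappa)$. In the same way, every Huber minimizer for $y$ stays within a bounded distance of $R$.

For the Hampel loss and large $R$, no point is within distance $c$ of both groups. One group therefore contributes $k\rho(c)$ to the objective. The other contributes zero only if its members all coincide with $U$. Hence the unique minimizers for $x$ and $y$ are $0$ and $R$.

In both cases, letting $R\to\infty$ gives $L_p\ge1/(\eta|V|)$. Now let $\eta\to0$.

ii) Choose nonnegative Lipschitz functions $\psi_1,\dots,\psi_n$ on $[0,1]$, with disjoint supports and unit norms in $L^2(\varphi)$. Put $f_i=\sum_j\sigma_{ij}\psi_j$. Here $\sigma_{jj}=0$, and for each $j$ half of the remaining $\sigma_{ij}$ equal $1$ and half equal $-1$.

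For large $M$, the mid functions $f_i$ and $f_i+\psi_i$, with common spread $M(1-\alpha)$, define two samples of fuzzy numbers. Corresponding observations are at distance $1$. The two 1-norm medians have mid functions $0$ and $\sum_j\psi_j$, so they are at distance $\sqrt n$. ∎
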